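# Tractable Followers in Pessimistic Bilinear and Linear Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which followers make pessimistic bilevel optimization with bilinear objectives hard. The follower is a rational linear program that is solvable on a polytope of parameters. The leader is arbitrary and may have additional variables. If the follower has infinitely many distinct sets of optimal responses, the problem is NP-hard for this single follower. Otherwise, its value function has a finite number $N$ of affine pieces. Given these pieces, every instance can be solved in time $N$ times a polynomial. Conversely, satisfiability of circuits with $\lfloor\log_2N\rfloor$ inputs reduces, in randomized polynomial time, to instances with this very follower. We prove corresponding bounds for optimistic linear problems and, for bounded followers, for pessimistic linear problems and for optimistic bilinear problems with uncoupled feasible sets. Under a nonuniform hypothesis on circuit satisfiability, this characterizes all polynomially solvable classes of followers in the four models.

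*Key words and phrases.* Pessimistic bilevel optimization, Complexity dichotomy, Extended formulations, Parametric linear optimization.

## 1. Introduction

In a bilevel problem, a leader decides first and a follower responds by solving an optimization problem. Such problems are NP-hard even if all functions are linear (Jeroslow 1985). For bilinear objectives and a follower who breaks ties against the leader, Bucarey, Labbé, Muñoz, and Schmidt (2026) give exact mixed-integer linear formulations and prove NP-completeness.

Hardness proofs design the follower to suit the reduction. In an application, however, the follower is given: it is a traveler in a particular network, or an attacker with a particular set of options. We ask which followers admit an efficient algorithm for all leaders, and whether any follower has structure that allows us to do better than enumeration.

A *follower* consists of a polytope $X_0\subseteq\mathbb R^n$ and the parametric linear program

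$$\varphi(x):=\min\{x^\top By+c^\top y: Dy\ge d-Cx\},\qquad x\in X_0,$$

with feasible set $Y(x)\subseteq\mathbb R^{n_y}$ and set of optimal solutions $S(x)$. We call $S(x)$ a *response set*. A *leader* consists of a nonempty polytope $X\subseteq X_0\times\mathbb R^{n_z}$ of decisions $\xi=(x,z)$ and of functions

$$F_j(\xi,y)=\xi^\top A_jy+a_j^\top\xi+b_j^\top y,\qquad j=0,\dots,r.$$

The variables $z$ do not appear in the follower's problem, and their number is arbitrary. Constant terms can be modeled by fixing one of them. The pessimistic problem is

$$V:=\inf_{\xi\in X}\Big\{\sup_{y\in S(x)}F_0(\xi,y):\ F_j(\xi,y)\le0\ \text{ for all }y\in S(x),\ j=1,\dots,r\Big\}.\tag{1}$$

Without the $r$ *coupling constraints*, this is the problem of Bucarey et al. (2026). In the optimistic problem, $V$ is the infimum of $F_0$ over all $\xi\in X$ and $y\in S(x)$ with $F_j(\xi,y)\le0$ for $j=1,\dots,r$. In both cases, the *leader problem* is to decide whether $V\le\theta$.

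**Assumption 1.1.** All data are rational, all polytopes are given by inequalities, $X_0$ is full-dimensional, and $S(x)\ne\varnothing$ for all $x\in X_0$.

Full dimension can be arranged by an affine change of variables. We write $L$ for the encoding length of the follower and $\ell$ for that of the leader and $\theta$.

Our results are stated in terms of a set of *modes* of the follower. A *piece* of a piecewise affine function is an affine function that agrees with it on a nonempty open set. For $B=0$, let $\varphi_{c'}$ and $S_{c'}$ denote $\varphi$ and $S$ with $c$ replaced by $c'$. We call $c'$ a *refinement* if $\varnothing\ne S_{c'}(x)\subseteq S(x)$ for all $x\in X_0$. Table 1 defines four models and their modes. The number of modes is denoted by $N$.

TABLE 1. The four models and their modes

| Model | Restrictions | Modes |
|---|---|---|
| PB: pessimistic bilinear | none | pieces of $\varphi$ if there are finitely many response sets; otherwise $N:=\infty$ |
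| OB: optimistic bilinear | $C=0$, $r=0$, $Y=Y(x)$ bounded | vertices of $Y$ that lie in some $S(x)$ |
| OL: optimistic linear | $B=0$, all $A_j=0$ | pieces of $\varphi$ |
| PL: pessimistic linear | $B=0$, all $A_j=0$, $Y(x)$ bounded | pieces of $\varphi_{c_0}+\dots+\varphi_{c_r}$, for refinements $c_0,\dots,c_r$ that maximize their number |

In PL, the permitted number $r$ of coupling constraints is part of the follower's description and is encoded in unary.

We show that $N$ governs the complexity of the leader problem for each individual follower.

- If $N=\infty$, the problem is NP-hard for this follower alone (Theorem 2.2).
- If $N<\infty$, it can be solved in time $N\cdot\operatorname{poly}(L+\ell)$ (Theorems 2.4 and 3.2). This requires the list of modes, except in PL.
- If $N<\infty$, it is at least as hard as satisfiability of circuits with $\lfloor\log_2N\rfloor$ inputs, under randomized reductions (Theorem 4.4). Lowering the exponent of $N$ for any class with superpolynomial $N$ would beat exhaustive search for circuit satisfiability on infinitely many input lengths (Theorem 4.5).

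These statements are unconditional. Under Hypothesis 5.1 on circuit satisfiability, they yield a dichotomy (Theorem 5.2): a class of followers admits a polynomial-time algorithm if and only if its modes can be listed in polynomial time. In PL, the condition is that $N$ is polynomially bounded.

It follows, for bounded followers, that pessimism acts in opposite directions in the two standard settings. If the leader moves only the follower's objective, optimistic tractability implies pessimistic tractability in the bilinear models. If the leader moves only the right-hand side, pessimistic tractability implies optimistic tractability in the linear models. Neither implication can be reversed (Corollary 5.3).

The lower bounds use the freedom to choose the leader. For leaders restricted further, for example to a revenue objective, we claim only the upper bounds.

### 1.1. Related Work

Several special cases are known to be solvable by enumeration. Deng (1998) treats optimistic linear problems with a fixed number of follower variables. Ketkov and Prokopyev (2025) treat a fixed number of follower constraints. They also show that the pessimistic problem with coupling constraints is NP-hard for a fixed number of follower variables. The preprint *Parameterized Complexity of Bilevel Linear Optimization* (2026) studies these parameters further. For bimatrix games, Conitzer and Sandholm (2006) solve one LP per pure response, and von Stengel and Zamir (2010) describe the pessimistic value through full-dimensional best-response regions.

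Our algorithm for PB extends the last idea. It uses the fixed-support LPs and the interpolation argument of Bucarey et al. (2026). The algorithm for PL uses the traversal of critical regions from parametric linear optimization (Gal and Nedoma 1972; Jones et al. 2007).

We are not aware of an earlier bilevel lower bound that holds for every linear follower. Grüne et al. (2026) prove general hardness theorems in a different regime, where the underlying combinatorial problem is itself NP-hard. The form of our question follows Grohe (2007) and Marx (2010), who restrict one side of a constraint satisfaction problem and leave the other side free.

A Boolean circuit gives a small extended formulation that separates the accepted from the rejected vertices of the cube (Yannakakis 1991; see Hrubeš and Talebanfard 2021). We need this for arbitrary projected polyhedra. To obtain it, we use homogeneous copies of a linear system, as do Balas (1979), Sherali and Adams (1990), and, for another purpose, Bucarey et al. (2026). The hashing step is the standard one from Valiant and Vazirani (1986).

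### 1.2. Additional Notation

Let $h(x):=d-Cx$ and $q(x):=B^\top x+c$. We identify $p\in\mathbb R^{n+1}$ with the affine function $p(x)=p^\top(x,1)$. If $p$ is a piece of a convex or concave piecewise affine function $f$ on $X_0$, its *region* is $R_p:=\{x\in X_0:f(x)=p(x)\}$. The regions form a polyhedral subdivision of $X_0$. They are the maximal convex sets on which $f$ is affine.

An object is *small* if its encoding length is bounded by a fixed polynomial in that of the data at hand. We often use that a solvable system of small linear equations and weak or strict inequalities has a small solution, regardless of the number of constraints (Schrijver 1986, Chapter 10).

## 2. Enumeration for the Case of Bilinear Objectives

For a set $I$ of rows of $D$, let $X_I$ be the set of $x\in X_0$ at which the follower's dual has an optimal solution with support $I$. This set is the projection of

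$$\{(x,y,\lambda): x\in X_0,\ y\in Y(x),\ D_Iy=h_I(x),\ D^\top\lambda=q(x),\ \lambda_I>0,\ \lambda_{I^c}=0\}.$$

Hence, $X_I$ is convex and its rational points are dense in it. The sets $X_I$ cover $X_0$, and complementary slackness gives

$$S(x)=\{y\in Y(x):D_Iy=h_I(x)\}\qquad(x\in X_I).\tag{2}$$

The optimality conditions also show that the graph of $S$ is a finite union of polyhedra. In particular, it is closed.

### 2.1. Infinitely Many Response Sets

**Lemma 2.1.** *There are finitely many response sets if and only if $S$ is constant on every $X_I$. Otherwise, there are a rational segment $x(t)$, $t\in[0,1]$, in $X_0$ and a rational vector $u$ such that*

$$\sup\{u^\top y:y\in S(x(t))\}=\sigma_0+\sigma_1t\quad\text{with rational }\sigma_0\text{ and }\sigma_1>0.\tag{3}$$

*Proof.* If $S$ is constant on every $X_I$, it has finitely many values. Otherwise, there are $x,x'\in X_I$ and $y'\in S(x')\setminus S(x)$. The point $y'$ violates an inequality in the description (2) of $S(x)$. Let $u=\pm D_i^\top$ be its outer normal.

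The function $\sigma(\cdot):=\sup\{u^\top y:y\in S(\cdot)\}$ is finite on $X_I$, and $\sigma(x')>\sigma(x)$. By (2) and LP duality, $\sigma$ is the minimum of finitely many rational affine functions on $X_I$. It therefore differs at two rational points of $X_I$, and a suitably oriented rational subsegment between them satisfies (3). Finally, (3) implies that $S$ has infinitely many values. □

**Theorem 2.2.** *Fix a follower with infinitely many response sets. Then, its leader problem in PB is NP-hard, even for $r=0$.*

*Proof.* It is NP-hard to decide whether a linear function minus the square of one variable $s$ is at most $\theta$ somewhere on a polyhedron (Pardalos and Vavasis 1991). If so, there is a small such point (Vavasis 1990). We may thus assume that the polyhedron is a nonempty polytope on which $|s|\le M$.

Introduce $t,w\in[0,1]$ by $s=M(2t-1)$ and $w=1-t$. Then $-s^2=M^2(4tw-1)$. Hence, it is NP-hard to minimize $tw+a^\top z$ over a polytope whose variables $z$ include $t,w\in[0,1]$.

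Let the leader choose $z$ in this polytope together with $x=x(t)$, and set

$$F_0=w\,(u^\top y-\sigma_0)/\sigma_1+a^\top z.$$

By (3) and $w\ge0$, the pessimistic cost is $tw+a^\top z$. □

### 2.2. Finitely Many Response Sets

This case includes all followers with $C=0$. Let $Y^\circ=\{y:D^\circ y\ge d^\circ\}$ be defined by the rows with $C_i=0$, and let $S^\circ(x)$ be the set of minimizers of $q(x)^\top y$ over $Y^\circ$.

**Lemma 2.3.** *Suppose that there are finitely many response sets.*

*(a) For all $x\in X_0$, we have $\varphi(x)=\min\{q(x)^\top y:y\in Y^\circ\}$ and $S(x)=S^\circ(x)\cap Y(x)$. In particular, $\varphi$ is concave and piecewise affine.*

*(b) Let $p$ be a piece of $\varphi$ and let $W\subseteq R_p\times\mathbb R^{n_z}$ be nonempty and convex. Then, $S(x)$ equals a fixed set $T$ on the relative interior $\operatorname{ri}W$ and contains $T$ on all of $W$.*

*Proof.* (a) Since the graph is closed and there are finitely many values, every $x$ has a neighborhood on which $S(\cdot)\subseteq S(x)$. Every open ball in $X_0$ contains a point whose response set is inclusion-minimal on the ball, and $S$ is constant near that point. Thus, $S$ is locally constant on a dense subset $U$ of $\operatorname{int}X_0$.

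Let $x\in U$ and $y\in S(x)$. Since $y$ remains feasible under all sufficiently slight changes of $x$, every row with $C_i\ne0$ is strict at $(x,y)$. Hence, $y$ is a local, and thus global, minimizer over $Y^\circ$. This shows $S(x)\subseteq S^\circ(x)$ on $U$.

An arbitrary $x\in X_0$ is a limit of points of $U$ with a common response set. Passing to the limit, every point of that set lies in both $S(x)$ and $S^\circ(x)$. The two optimal values therefore agree, and $Y(x)\subseteq Y^\circ$ gives the formula for $S(x)$.

(b) Let $(x,z)\in\operatorname{ri}W$ and $y\in S^\circ(x)$. The affine function $q(\cdot)^\top y-p(\cdot)$ is nonnegative on $W$ and vanishes at a relative interior point, so it vanishes on $W$. It follows that $S^\circ$ is constant on $\operatorname{ri}W$.

By (a), the graph of $S$ over $\operatorname{ri}W$ is then convex. For each fixed $y$, the distance from $y$ to $S(x)$ is thus a finite convex function on $\operatorname{ri}W$. It is continuous and has finitely many values, so it is constant. This proves the first claim. The second follows because the graph is closed. □

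We can now solve the pessimistic problem one piece at a time, without enumerating the other response sets.

**Theorem 2.4.** *In PB with $N<\infty$ and in OB, the value $V$ can be computed from the list of modes in time $N\cdot\operatorname{poly}(L+\ell)$.*

*Proof.* In OB, an optimal response can be chosen at a vertex. For each mode $v$, we minimize $F_0(\xi,v)$ subject to $\xi\in X$, $D^\top\lambda=q(x)$, $\lambda\ge0$, and $d^\top\lambda\ge q(x)^\top v$. This is an LP.

In PB, fix a piece $p$. It suffices to compute in polynomial time the infimum $V_p$ of (1) over

$$W_0:=\{\xi\in X:x\in R_p\}=\{\xi\in X:\exists\lambda\ge0,\ (D^\circ)^\top\lambda=q(x),\ (d^\circ)^\top\lambda\ge p(x)\}.$$

Given a nonempty polytope $W_i\subseteq W_0$, let $T$ be the response set on $\operatorname{ri}W_i$. We set $P_j^T(\xi):=\sup_{y\in T}F_j(\xi,y)$ and

$$W_{i+1}:=\{\xi\in W_i:P_0^T(\xi)<\infty,\ P_j^T(\xi)\le0\text{ for }j=1,\dots,r\}.$$

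By Lemma 2.3(b), $T\subseteq S(x)$ on $W_i$. By induction, every $W_i$ thus contains all points of $W_0$ that are feasible for (1) with finite cost. If some $W_i$ is empty, then $V_p=+\infty$.

Otherwise, $\dim W_{i+1}=\dim W_i$ occurs for some $i\le\dim X$. Then $\operatorname{ri}W_{i+1}\subseteq\operatorname{ri}W_i$, so every point of $\operatorname{ri}W_{i+1}$ is feasible and has cost exactly $P_0^T$. On the rest of $W_{i+1}$, the cost is at least $P_0^T$. The function $P_0^T$ is polyhedral and finite on $W_{i+1}$, and hence continuous there. Consequently,

$$V_p=\min\{P_0^T(\xi):\xi\in W_{i+1}\}.\tag{4}$$

It remains to bound the encoding lengths. The dimension and a relative interior point of a projected polyhedron can be computed by linear optimization. At such a point of $W_i$, we determine the support $I$ of an optimal dual solution of the follower. We then compute some $x_I\in X_I$ from $I$ alone, so that its length is $\operatorname{poly}(L)$. By Lemma 2.1, $T=S(x_I)$. By (2) and duality,

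$$P_j^T(\xi)=a_j^\top\xi+\min\{h(x_I)^\top w:D^\top w=A_j^\top\xi+b_j,\ w_{I^c}\le0\},$$

where $\min\varnothing=+\infty$. Each round thus adds $r+1$ linear blocks whose lengths do not depend on earlier rounds. All $W_i$ have small extended formulations, and (4) is a small LP. □

*Remark 2.5.* Moving from a minimizer of (4), for the best piece, toward a point of $\operatorname{ri}W_{i+1}$ gives an infimizing segment, as in Bucarey et al. (2026). Attainment of a finite $V$ can be decided within the same time bound by adding the coupling constraint $F_0-V\le0$ and testing feasibility.

## 3. Enumeration for the Case of Linear Objectives

We now let $B=0$, so that $\varphi$ is convex and piecewise affine. In PL, the matrix $D$ has full column rank. A *basis* is a set $I$ of $n_y$ linearly independent rows, and $y_I(x):=D_I^{-1}h_I(x)$. The *sign pattern* of a vector $c'$ consists of the signs of all entries of all vectors $D_I^{-\top}c'$.

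**Lemma 3.1.** *In PL, the following holds.*

*(a) The map $S_{c'}$ depends only on the sign pattern of $c'$. The refinements in Table 1 can be chosen small.*

*(b) Given $b$, one can compute in polynomial time a refinement $c'$ whose sign pattern has no zero and for which $S_{c'}(x)$ is a single maximizer of $b^\top y$ over $S(x)$, for all $x\in X_0$.*

*Proof.* (a) A feasible point is optimal if and only if $c'$ is a nonnegative combination of linearly independent tight rows. Equivalently, some $D_I^{-\top}c'$ is nonnegative and supported on tight rows. This proves the first claim.

The function $\varphi_{c'}$ is affine on a segment if and only if the average of optimal solutions at the endpoints is optimal at the midpoint. A sum of convex functions is affine on a segment if and only if each summand is. Hence, the regions of $\sum_j\varphi_{c_j}$ depend only on the sign patterns of the $c_j$. Each sign pattern is described by small linear constraints and is thus realized by a small vector.

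(b) Let $c'(\varepsilon):=c-\varepsilon b+\sum_{i=1}^{n_y}\varepsilon^{i+1}e_i$. Every entry of every $D_I^{-\top}c'(\varepsilon)$ is a nonzero polynomial in $\varepsilon$ with small coefficients. We can therefore compute $\varepsilon_0=2^{-\operatorname{poly}}$ such that the sign pattern is constant and has no zero on $(0,\varepsilon_0]$.

For fixed $x$ and $\varepsilon$ close enough to zero, the unique minimizer of $c'(\varepsilon)^\top y$ over the polytope $Y(x)$ is the lexicographic minimizer of $(c^\top y,-b^\top y,y_1,\dots,y_{n_y})$. By (a), the same holds for $c':=c'(\varepsilon_0)$. □

**Theorem 3.2.** *In OL, the value $V$ can be computed from the list of modes in time $N\cdot\operatorname{poly}(L+\ell)$. In PL, it can be computed within this bound without any list.*

*Proof.* In OL, $\varphi$ is the maximum of its pieces. Thus, $y\in S(x)$ if and only if $y\in Y(x)$ and $c^\top y\le p(x)$ for some piece $p$. This gives one LP per mode.

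In PL, we apply Lemma 3.1(b) to $b_0,\dots,b_r$ and obtain refinements $c_0,\dots,c_r$. The function $f:=\sum_j\varphi_{c_j}$ has at most $N$ regions.

Call $x\in\operatorname{int}X_0$ *generic* if every slack function $D_iy_I(\cdot)-h_i(\cdot)$ that vanishes at $x$ vanishes identically. At a generic point, compute a primal and dual feasible basis $I_j$ for each $c_j$, and let

$$R:=\{x'\in X_0:y_{I_j}(x')\in Y(x')\text{ for }j=0,\dots,r\}.\tag{5}$$

This set contains a neighborhood of $x$. On it, $f$ equals $p:=\sum_jc_j^\top y_{I_j}(\cdot)$. Conversely, if $f(x')=p(x')$, all dual solutions $D_{I_j}^{-\top}c_j>0$ are optimal at $x'$, and complementary slackness gives $x'\in R$. Hence, $R=R_p$. On $R$, the worst response for $F_j$ is $y_{I_j}(x')$, so that (1) restricted to $R$ is an LP.

To list the regions, we start from one of them and cross every facet that meets $\operatorname{int}X_0$. Let $\bar x$ be a relative interior point and $\nu$ an outer normal of such a facet, both computed from (5). Consider

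$$\bar x+\delta\nu+\delta^2e_1+\dots+\delta^{n+1}e_n.$$

As in Lemma 3.1(b), we can compute $\delta_0=2^{-\operatorname{poly}}$ such that all nonzero slack functions, including those of $X_0$, have constant nonzero signs at this point for $\delta\in(0,\delta_0]$. The point for $\delta_0$ is then generic and lies outside $R$, and its region contains $\bar x$. This region is the neighbor across the facet. The same perturbation of any interior point of $X_0$ yields a first region.

The adjacency graph of the regions is connected, and every description (5) is small. The search therefore takes polynomial time per region. □

## 4. Lower Bounds for Every Follower

We now show that the leader can evaluate any Boolean circuit on the modes. Throughout Sections 4.1 and 4.2, let

$$\Pi=\{Q\eta:E\eta\ge e\}\subseteq\mathbb R^{n+1}$$

be a nonempty rational polyhedron, which may be unbounded.

### 4.1. Separating Vertices by a Circuit

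Every vertex of $\Pi$ is the image of a face of $\{\eta:E\eta\ge e\}$ and is therefore small. We can thus compute a polynomially bounded $\kappa$ such that all coordinates of all vertices are fractions whose numerators and denominators are at most $2^\kappa$ in absolute value. For a vertex $p$, let

$$\rho_j(p):=2^{2\kappa+1}(p_j+2^\kappa)\in[0,2^{3\kappa+2}].$$

The *code* of $p$ is the concatenation of the binary expansions of the numbers $\lfloor\rho_j(p)\rfloor$, each with $3\kappa+3$ digits. It determines $p_j$ up to an error below $2^{-2\kappa-1}$. Hence, distinct vertices have distinct codes, and a vertex can be recovered from its code in polynomial time by continued fractions (Schrijver 1986, Section 6.1). A circuit *accepts* $p$ if it outputs 1 on its code, and *rejects* $p$ otherwise.

**Lemma 4.1.** *Given $\Pi$ and a Boolean circuit $\Gamma$, one can construct in polynomial time a linear system $Gp+H\omega\ge g$ that contains $p=Q\eta$, $E\eta\ge e$ as a subsystem and whose projection $K\subseteq\Pi$ onto $p$ contains a vertex of $\Pi$ if and only if $\Gamma$ rejects it.*

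*Proof.* For every coordinate $j$ and digit position $i=0,\dots,3\kappa+2$, we introduce a continuous variable $\beta_{ji}\in[0,1]$ and a homogeneous copy $\eta^{ji}$ with

$$E\eta^{ji}\ge\beta_{ji}e,\qquad E(\eta-\eta^{ji})\ge(1-\beta_{ji})e.\tag{6}$$

By (6), both vectors

$$\eta+(\eta^{ji}-\beta_{ji}\eta)=\eta^{ji}+(1-\beta_{ji})\eta,\qquad\eta-(\eta^{ji}-\beta_{ji}\eta)=(\eta-\eta^{ji})+\beta_{ji}\eta$$

satisfy $E(\cdot)\ge e$. Thus, $p\pm(Q\eta^{ji}-\beta_{ji}p)\in\Pi$. If $p$ is a vertex, this implies

$$Q\eta^{ji}=\beta_{ji}\,p,\tag{7}$$

even if $\beta_{ji}$ is fractional.

Next, write $\rho_{ji}:=\rho_j(p)-\sum_{l>i}2^l\beta_{jl}$ and consider

$$\beta_{ji}(\rho_{ji}-2^i)\ge0,\qquad(1-\beta_{ji})(\rho_{ji}-2^i+2^{-\kappa})\le0.\tag{8}$$

We add (8) in linearized form. The product $\beta_{ji}p$ is replaced by $Q\eta^{ji}$. Each product $\beta\beta'$ of two digit variables is replaced by a variable $\gamma$ with

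$$0\le\gamma\le\beta,\qquad\beta+\beta'-1\le\gamma\le\beta'.\tag{9}$$

These inequalities force $\gamma=\beta\beta'$ as soon as one factor is binary. Finally, we write $\Gamma$ with AND and NOT gates on the inputs $\beta_{ji}$. We model AND gates by (9) and NOT gates by $\gamma=1-\beta$, and we require the output to be zero.

Let $p\in K$ be a vertex of $\Pi$. We show by downward induction on $i$ that $\beta_{ji}$ is the correct digit. If all higher digits are correct, then (7) and (9) show that (8) holds as written, and $0\le\rho_{ji}<2^{i+1}$. The denominator of $\rho_{ji}$ is at most $2^\kappa$, which leaves two cases.

- If $\rho_{ji}\ge2^i$, the second inequality in (8) forces $\beta_{ji}=1$.
- If $\rho_{ji}\le2^i-2^{-\kappa}$, the first inequality forces $\beta_{ji}=0$.

All digit variables, and thus all gate variables, have their true values. Hence, $\Gamma$ rejects $p$.

Conversely, let $\Gamma$ reject the vertex $p=Q\eta$, where $E\eta\ge e$. The true digits, products, and gate values, together with $\eta^{ji}=\beta_{ji}\eta$, satisfy all constraints. □

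### 4.2. Construction of the Leader

Suppose that $f(x):=\max_{p\in\Pi}p(x)$ is finite on $X_0$. Let $p$ be a piece of $f$ and let $x\in\operatorname{int}R_p$. Any maximizer at $x$ is at most $p$ near $x$ and agrees with it at $x$, so it equals $p$. Thus, $p$ is the unique maximizer at $x$ and, in particular, a vertex of $\Pi$.

With the system from Lemma 4.1, we define

$$Z:=\{(x,z):x\in X_0,\ 0\le z\le M\mathbf 1,\ G^\top z=-(x,1),\ H^\top z=0\},\qquad\psi(z):=-g^\top z.$$

**Lemma 4.2.** *One can compute in polynomial time an $M>0$ such that $Z\neq\varnothing$ and, for every piece $p$ of $f$, the minimum of $\psi(z)-p(x)$ over $Z$ is nonnegative if $\Gamma$ rejects $p$ and at most $-1/M$ if $\Gamma$ accepts $p$.*

*Proof.* If $p$ is rejected, there is an $\omega$ with $Gp+H\omega\ge g$. For all $(x,z)\in Z$, we obtain $0\le z^\top(Gp+H\omega-g)=\psi(z)-p(x)$.

For fixed $x$ and without the bound $M$, minimizing $\psi$ is the dual of maximizing $p'(x)$ over $p'\in K$. This dual is feasible because the subsystem describing $\Pi$ already gives the finite value $f(x)$.

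Let $p$ be accepted and let $x\in\operatorname{int}R_p$. Then $p\notin K$, and $p$ is the unique maximizer over $\Pi\supseteq K$. The primal problem is thus infeasible or has a value below $p(x)$. In both cases, some dual feasible $z$ satisfies $\psi(z)<p(x)$.

The conditions $x\in X_0$, dual feasibility, and $\psi(z)<p(x)$ form a small linear system in $(x,z)$, so they have a small solution. The same is true without the last condition. A number $M=2^{\operatorname{poly}}$ that depends only on the input length therefore has the required properties. □

**Proposition 4.3.** *Consider any of the four models and a follower with $N<\infty$, given in PL together with small maximizing refinements. Its modes have distinct codes of length $\operatorname{poly}(L)$. Given a circuit $\Gamma$, one can construct in polynomial time a leader and a threshold $\theta$ such that $V\le\theta$ if and only if $\Gamma$ accepts some mode. Coupling constraints are used only in PL.*

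*Proof.* In each model, we choose $\Pi$, assign to each mode the code of the corresponding vertex, and set $\theta=-1/M$.

*PB.* Let $\Pi=\{-(By,c^\top y):y\in Y^\circ\}$. By Lemma 2.3(a), $f=-\varphi$. We take $X=Z$ and $F_0=\psi(z)+q(x)^\top y$, which equals $\psi(z)-f(x)$ on $S(x)$.

*OL.* Let $\Pi=\Pi_c:=\{(-C^\top\lambda,d^\top\lambda):D^\top\lambda=c,\ \lambda\ge0\}$. By duality, $f=\varphi$. We take $X=Z$ and $F_0=\psi(z)-c^\top y$, which again equals $\psi(z)-f(x)$ on $S(x)$.

*PL.* Let $\Pi=\Pi_{c_0}+\dots+\Pi_{c_r}$, so that $f=\sum_j\varphi_{c_j}$. The leader chooses $(x,z)\in Z$ and $\tau\in[-M',M']^r$, where $M'$ is a small bound on all $|\varphi_{c_j}|$ over $X_0$. We set

$$F_0=\psi(z)+\sum_{j=1}^r\tau_j-c_0^\top y,\qquad F_j=-c_j^\top y-\tau_j\quad(j\ge1).$$

Since $c_j$ is a refinement, the maximum of $-c_j^\top y$ over $S(x)$ is $-\varphi_{c_j}(x)$. The best feasible $\tau$ thus gives the cost $\psi(z)-f(x)$.

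In these three models, $V=\min_p\min_Z(\psi-p)$, where $p$ ranges over the pieces of $f$. Lemma 4.2 proves the claim.

*OB.* Let $\Pi=Y\times\{0\}$ and apply Lemma 4.2 with a new parameter $u\in[-1,1]^{n_y}$ in place of $x\in X_0$. The pieces of $f$ are all vertices of $Y$. We take $X=X_0\times Z$ and $F_0=\psi(z)-u^\top y$. Then $V=\min_v\min_Z(\psi(z)-u^\top v)$, where $v$ ranges over the modes. Lemma 4.2 applies again. □

### 4.3. Reduction from Circuit Satisfiability

The codes of the modes form an unknown set of $N$ strings. Hashing allows us to use them as truth assignments.

**Theorem 4.4.** *In each of the four models, there is a randomized polynomial-time algorithm with the following property. It receives a circuit $\Psi$ with $k$ inputs and a follower with $2^k\le N<\infty$, given in PL together with small maximizing refinements. It returns a leader for this follower and a threshold $\theta$. If $\Psi$ is unsatisfiable, then $V>\theta$. Otherwise, $V\le\theta$ with probability at least $1/2$.*

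*Proof.* Choose a uniformly random affine map $\chi$ over $\mathbb F_2$ from the space of codes to $\{0,1\}^k$, and apply Proposition 4.3 to $\Gamma=\Psi\circ\chi$. If $\Psi$ is unsatisfiable, no mode is accepted.

Fix an assignment, and let $J$ be the number of modes that $\chi$ maps to it. The images of distinct codes are uniform and pairwise independent. Thus, $\mu:=\mathbb E[J]=N/2^k\ge1$ and $\mathbb E[J^2]\le\mu^2+\mu$. The Cauchy–Schwarz inequality gives

$$\Pr[J>0]\ge\frac{\mu^2}{\mu^2+\mu}\ge\frac12.\tag{10}$$

Applying (10) to a satisfying assignment completes the proof. □

In particular, a class of followers is NP-hard under randomized reductions whenever an input follower for Theorem 4.4 can be constructed within the class in time $\operatorname{poly}(k)$.

To cover arbitrary classes and arbitrary preprocessing of the follower, we measure complexity by circuit size. A class with finite $N$ *has exponent $\alpha$* if, for each of its followers and each $\ell$, some circuit of size $N^\alpha\operatorname{poly}(L+\ell)$ decides the leader problem for all leaders of length at most $\ell$. The polynomial is the same throughout the class.

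Similarly, *circuit satisfiability has exponent $\alpha$* if there are a constant $\gamma$ and an infinite set of integers $k$ on which the following holds. For all $s\ge k$, satisfiability of circuits with $k$ inputs and encoding length at most $s$ is decided by a circuit of size $2^{\alpha k+o(k)}s^\gamma$.

Exhaustive search gives exponent 1 for circuit satisfiability. Theorems 2.4 and 3.2 give exponent 1 for every class with finite $N$.

**Theorem 4.5.** *Fix one of the four models and $\alpha\ge0$. There is a class with exponent $\alpha$ on which $N$ is finite but not polynomially bounded in $L$ if and only if circuit satisfiability has exponent $\alpha$.*

*Proof.* Such a class contains a sequence of followers with $\log L=o(k)$, where $k:=\lfloor\log_2N\rfloor$. For each of them, draw $k+1$ independent maps $\chi$. By (10), the probability that some assignment is missed by all these maps is at most $2^k2^{-(k+1)}<1$. We fix maps that miss no assignment.

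A circuit $\Psi$ with $k$ inputs and length at most $s$ is then satisfiable if and only if one of the $k+1$ resulting leaders has $V\le\theta$. Hard-wiring the follower, the maps, and the refinements gives a circuit of size

$$(k+1)N^\alpha\operatorname{poly}(L+s)\le2^{\alpha k+o(k)}s^{O(1)}.$$

Conversely, suppose that circuit satisfiability has exponent $\alpha$. For each $k$ in the infinite set, let $X_0=[-1,1]^k$. In the bilinear models, the follower minimizes $x^\top y$ over $[0,1]^k$. In the linear models, it minimizes $\sum_iy_i$ subject to $|x_i|\le y_i\le1$. In all cases, $N=2^k$ and the modes correspond to the orthants.

By the proofs of Theorems 2.4 and 3.2, the leader problem is the satisfiability problem of a circuit with $k$ inputs that can be constructed in polynomial time. It is therefore decided in size $N^\alpha2^{o(k)}\operatorname{poly}(L+\ell)$. We repeat a constraint of $X_0$ until $L$ exceeds this factor $2^{o(k)}$. The resulting class has exponent $\alpha$, and $N$ is still superpolynomial in $L$. □

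## 5. The Tractable Classes of Followers

A class is *tractable* if one polynomial-time algorithm decides the leader problem for all its followers and all leaders. The follower is part of the input, and membership in the class need not be decidable.

**Hypothesis 5.1.** Circuit satisfiability does not have exponent $0$.

This implies $\mathrm P\ne\mathrm{NP}$. It is the nonuniform, all-lengths form of the condition that characterizes $\mathrm{FPT}\ne\mathrm{W[P]}$ (Abrahamson et al. 1995). We do not use the Exponential Time Hypothesis. Its recently reported refutation (see MIT Hardness Group et al. 2026) concerns formulas of bounded clause width and, to our knowledge, does not extend to general circuits. By Theorem 4.5, Hypothesis 5.1 is exactly what is needed to exclude polynomial-size circuits for every class with finite but superpolynomial $N$.

**Theorem 5.2.** *Suppose that Hypothesis 5.1 holds. In PB, OB, and OL, a class is tractable if and only if $N$ is finite on it and the modes of its followers can be listed in time $\operatorname{poly}(L)$. In PL, a class is tractable if and only if $N\le\operatorname{poly}(L)$ on it. In PB and OL, the same classes are tractable with and without coupling constraints.*

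*Proof.* Sufficiency follows from Theorems 2.4 and 3.2.

Conversely, let the class be tractable. Theorem 2.2 and $\mathrm P\ne\mathrm{NP}$ show that $N$ is finite. The class has exponent $0$, so $N\le\operatorname{poly}(L)$ by Theorem 4.5. This settles PL.

In the other models, apply Proposition 4.3 to the circuit that tests whether a code begins with a given string. This decides in polynomial time whether the code of some mode has that prefix. A depth-first search over prefixes finds all codes with $N\cdot\operatorname{poly}(L)$ such tests, and we recover the modes from their codes. None of the leaders used in PB and OL has a coupling constraint, which proves the last claim. □

### 5.1. Optimism versus Pessimism

**Corollary 5.3.** *Suppose that Hypothesis 5.1 holds, and consider a class of followers with bounded feasible sets.*

*(a) If $C=0$, tractability in OB implies tractability in PB.*

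*(b) If $B=0$, tractability in PL with $r=0$ implies tractability in OL.*

*Both converses are false.*

*Proof.* (a) By Theorem 5.2, we can list the modes $v$ of OB. The function $\varphi$ is the minimum of the affine functions $q(\cdot)^\top v$, and linear optimization identifies its pieces among them. For the converse, take $B=0$, $c=0$, and $Y=[0,1]^k$. This follower has one mode in PB and $2^k$ modes in OB.

(b) Run the search from Theorem 3.2 with $b_0=0$. By Theorem 5.2, it takes polynomial time. It covers $X_0$ by full-dimensional regions on which $\varphi=c^\top y_I(\cdot)$, and thus lists the pieces of $\varphi$.

For the converse, take $c=0$, $X_0=[-1,1]^k$, and the constraints $|x_i|\le y_i\le1$. There is one mode in OL. The refinement $c'=\mathbf 1$ gives $\varphi_{c'}(x)=\sum_i|x_i|$, which has $2^k$ pieces. □

### 5.2. Example: Coupling Constraints

In PL, coupling constraints do change the tractable classes. Let $X_0=[-1,1]^k$ and $c=0$, and let the follower have two variables with

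$$0\le y_1\le k,\qquad y_2\le k^2+1,\qquad y_2-2iy_1+i^2\ge|x_i|\quad(i=1,\dots,k).$$

There are $O(k^2)$ bases, so $N=O(k^2)$ for $r=0$, and the class is tractable.

The refinement $(-2i,1)$ has the value function $|x_i|-i^2$, attained at $y=(i,\,i^2+|x_i|)$. The sum of these $k$ functions has $2^k$ pieces. For $r=k-1$, the class is therefore not tractable under Hypothesis 5.1. This is consistent with the hardness result of Ketkov and Prokopyev (2025) for a fixed number of follower variables.

### 5.3. Example: Prescribed Constraint Matrices

Finally, we prescribe only the follower's matrix and leave all other data free. Let $v(D)$ be the largest number of vertices of $\Lambda_c:=\{\lambda\ge0:D^\top\lambda=c\}$ over all $c$.

**Corollary 5.4.** *Suppose that Hypothesis 5.1 holds, and let $\mathcal D$ be a class of matrices with $\{y:Dy\ge0\}=\{0\}$. In OL, and in PL with $r=0$, the class of all followers with $D\in\mathcal D$ is tractable if and only if $v(D)$ is polynomially bounded in the encoding length of $D$.*

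*Proof.* Every piece of $\varphi_{c'}$ has the form $h(\cdot)^\top\lambda$ for a vertex $\lambda$ of $\Lambda_{c'}$. Hence, $N\le v(D)$ in PL. Theorem 5.2 and Corollary 5.3(b) give sufficiency.

The number of vertices of $\Lambda_c$ depends only on the sign pattern of $c$, so $v(D)$ is attained by a small $c$. Take this $c$, $h(x)=x$, and $X_0=[-1,0]^m$, where $m$ is the number of rows. Assumption 1.1 holds because $0\in Y(x)$ and $Y(x)$ is bounded.

For a vertex $\lambda$ of $\Lambda_c$, let $x$ be $0$ on its support and $-1$ elsewhere. Then, $\lambda$ is the unique maximizer of $x^\top\lambda'$ over $\lambda'\in\Lambda_c$, and it remains so near $x$. Thus, every vertex is a piece of $\varphi$. We obtain $N\ge v(D)$ in both models, and Theorem 5.2 gives necessity. □

## References

Abrahamson, K. A., R. G. Downey, and M. R. Fellows (1995). "Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues." In: *Annals of Pure and Applied Logic* 73, pp. 235–276.

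Balas, E. (1979). "Disjunctive programming." In: *Annals of Discrete Mathematics* 5, pp. 3–51.

Bucarey, V., M. Labbé, G. Muñoz, and M. Schmidt (2026). *Mixed-Integer Linear Reformulations of Pessimistic Bilinear Bilevel Infima*. Preprint.

Conitzer, V. and T. Sandholm (2006). "Computing the optimal strategy to commit to." In: *Proceedings of the 7th ACM Conference on Electronic Commerce*, pp. 82–90.

Deng, X. (1998). "Complexity issues in bilevel linear programming." In: *Multilevel Optimization: Algorithms and Applications*. Kluwer, pp. 149–164.

Gal, T. and J. Nedoma (1972). "Multiparametric linear programming." In: *Management Science* 18, pp. 406–422.

Grohe, M. (2007). "The complexity of homomorphism and constraint satisfaction problems seen from the other side." In: *Journal of the ACM* 54.1.

Grüne, C., J. B. Orlin, and L. Wulf (2026). *Linear Objective Problems: A Complexity Framework for Bilevel Optimization*. arXiv:2611.11375.

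Hrubeš, P. and N. Talebanfard (2021). *On the extension complexity of polytopes separating subsets of the Boolean cube*. arXiv:2105.11996.

Jeroslow, R. G. (1985). "The polynomial hierarchy and a simple model for competitive analysis." In: *Mathematical Programming* 32, pp. 146–164.

Jones, C. N., E. C. Kerrigan, and J. M. Maciejowski (2007). "Lexicographic perturbation for multiparametric linear programming with applications to control." In: *Automatica* 43, pp. 1808–1816.

Ketkov, S. S. and O. A. Prokopyev (2025). *On the Complexity of Bilevel Linear and Quadratic Programs in Fixed Dimensions*. Preprint.

Marx, D. (2010). "Can you beat treewidth?" In: *Theory of Computing* 6, pp. 85–112.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch (2026). *ETH is Dead, Long Live SH*. arXiv:2611.02650.

*Parameterized Complexity of Bilevel Linear Optimization* (2026). arXiv:2612.28938.

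Pardalos, P. M. and S. A. Vavasis (1991). "Quadratic programming with one negative eigenvalue is NP-hard." In: *Journal of Global Optimization* 1, pp. 15–22.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Sherali, H. D. and W. P. Adams (1990). "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems." In: *SIAM Journal on Discrete Mathematics* 3, pp. 411–430.

Valiant, L. G. and V. V. Vazirani (1986). "NP is as easy as detecting unique solutions." In: *Theoretical Computer Science* 47, pp. 85–93.

Vavasis, S. A. (1990). "Quadratic programming is in NP." In: *Information Processing Letters* 36, pp. 73–77.

von Stengel, B. and S. Zamir (2010). "Leadership games with convex strategy sets." In: *Games and Economic Behavior* 69, pp. 446–457.

Yannakakis, M. (1991). "Expressing combinatorial optimization problems by linear programs." In: *Journal of Computer and System Sciences* 43, pp. 441–466.
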